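# Crowded Change-Points: An Exact Law for Laplace Inference and the Cube-Root Collapse of Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** For well-separated breaks, Generalized Laplace (GL) and least-squares estimators of the break dates converge at the same rate. We show that this fails when the breaks are crowded. The setting is the Gaussian limit of the multiple change-points regression, with known regime coefficients at a common distance $d$ from one another. If the regime durations are independent exponentials and their law is used as the prior, the quasi-posterior of each date has *exactly* the Ibragimov–Has'minskii law of an isolated break, however numerous and short the regimes are. Next let $m\to\infty$ dates be uniformly distributed on $[0,T]$, and put $N=Td^2$. Under the uniform prior, the quasi-posterior of an interior date converges to that law if and only if $m=o(N^2)$. For $m=N^{\gamma}$, least squares estimates the break fractions at rate $N^{-1+o(1)}$ when $\gamma<1$, but at the exact rate $m^{-1/3+o(1)}$ when $\gamma>1$. For $1<\gamma<2$, integrating the criterion therefore beats maximizing it by a power of $N$.

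**Keywords:** Break date, Burke's theorem, Generalized Laplace inference, Highest density region, Last-passage percolation.

## 1 Introduction

Casini and Perron (2022) proposed to date the breaks in the regression of Bai and Perron (1998) by integrating the exponentiated least-squares criterion rather than optimizing it. For a fixed number of separated breaks, their Generalized Laplace (GL) estimator has either the classical least-squares limit or the Bayes-type limit of Ibragimov and Has'minskii (1981), depending on a smoothing parameter. Their main contention, supported by simulations, is that integration remains reliable for breaks too small for least squares.

The existing theory supports only a modest version of this claim. The two limits have the same rate, and their variances are $26$ and $16\zeta(3)\approx19.2$ (Rubin and Song, 1995). Grønneberg, Hermansen and Hjort (2026) likewise compare the two approaches at a common rate. Qu and Perron (2007) treat a fixed number of nearby breaks. Verzelen et al. (2023) allow many breaks and localize optimally those that are individually detectable.

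We study many breaks that are too small and too close together to be detected one at a time. We work in the Gaussian limit model, with known regime coefficients at a common distance $d$, and obtain three results.

1. **The Bayes-type law needs no separation.** With independent exponential durations and the matching prior, it holds exactly for each date, for every number of breaks and all mean durations (Theorem 3.1).
2. **The uniform prior tolerates $o(N^2)$ breaks.** With $m\to\infty$ uniformly distributed dates on $[0,T]$ and $N=Td^2$, the same law is the limit for interior dates if and only if $m=o(N^2)$ (Theorem 3.2).
3. **Least squares collapses at $m\approx N$.** Once $m$ exceeds $N$ by a power, its errors have the order they would have in pure noise. This holds for every regular configuration of dates, including equally spaced ones (Theorem 4.1).

For uniformly distributed dates and $m=N^\gamma$, the error in an interior break fraction is as follows.

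| | GL | Least squares |
|---|---|---|
| $0<\gamma<1$ | $N^{-1}$ | at most $N^{-1+o(1)}$ |
| $1<\gamma<2$ | $N^{-1}$ | $N^{-\gamma/3+o(1)}$ |

The least-squares estimator is the mode of the same quasi-posterior. The gap therefore comes from integration itself.

Our quasi-posterior is the directed polymer of O'Connell and Yor (2001) with a planted path. Kim and Lamacraft (2024) argued, by simulation and scaling, that the tracking error in a related lattice model is bounded at every signal strength. See also Gerbino et al. (2026) for a diffusing particle, and Arias-Castro et al. (2008) for the detection problem. Theorem 3.1 rests on a planted version of the Burke-type theorem of Matsumoto and Yor (2001) and O'Connell and Yor (2001). It is akin to the product shock measures of Balázs et al. (2010).

Least squares is Brownian last-passage percolation with a weak defect, a picture that Hwa and Lässig (1996) used for sequence alignment. For the slow-bond problem, Sarkar, Sly and Zhang (2024) proved that a weak diagonal defect changes the time constant by less than any power of its strength. We borrow their strategy of induction over scales, together with a two-sided comparison from Balázs, Busani and Seppäläinen (2020). Their theorems do not cover our model, so we give a full proof.

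Section 2 presents the model. Sections 3 and 4 treat the two estimators, and Section 5 treats confidence sets. Section 6 concludes. Proofs are in the Appendix.

## 2 The Model and the Assumptions

We observe the increments of a process in $\mathbb R^q$,
$$dY(t)=\delta_i\,dt+dW(t),\qquad \tau_i<t\le\tau_{i+1},\quad i=0,\dots,m,\tag{2.1}$$
where $W$ is a standard Brownian motion independent of the dates. The coefficients $\delta_i$ are known and $\tau_1<\dots<\tau_m$ are unknown. The record is *bounded* if $\tau_0=0$ and $\tau_{m+1}=T$, and *unbounded* if $\tau_0=-\infty$ and $\tau_{m+1}=\infty$.

Let $\Delta_i=\delta_i-\delta_{i-1}\ne0$ and $\bar\delta_i=(\delta_i+\delta_{i-1})/2$. For $\mathbf t=(t_1\le\dots\le t_m)$, the log-likelihood is, up to a constant,
$$Q(\mathbf t)=\sum_{i=1}^mV_i(t_i),\qquad V_i(t)=-\Delta_i'\big(Y(t)-t\bar\delta_i\big).\tag{2.2}$$

This is the small-break limit of the regression $y_k=n^{-1/2}z_k'\delta_i+e_k$ for $n\tau_i<k\le n\tau_{i+1}$. Indeed, suppose $n^{-1}\sum_{k\le nt}z_kz_k'\to tI$ and $n^{-1/2}\sum_{k\le nt}z_ke_k\Rightarrow W(t)$. For fixed $m$ and $T$, minus one half of the sum of squared residuals then converges to $Q$, up to a term free of $\mathbf t$. All our results concern (2.1).

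**Assumption 2.1.** $\|\delta_i-\delta_k\|=d$ for all $i\neq k$.

The leading example is $\delta_i=\beta\mathbf e_i$, with orthonormal $\mathbf e_i$ and $d^2=2\beta^2$. The outcome then responds to each of a known succession of regressors in turn, as when a lag lengthens by one period at every break. The exact law for a given date $j$ needs only a weaker condition, which allows unequal break sizes.

**Assumption 2.2.** For $1\le i<j$, every $\delta_k$ with $k>i$ is equidistant from $\delta_{i-1}$ and $\delta_i$. For $j<i\le m$, the same holds for every $\delta_k$ with $k<i-1$.

## 3 Generalized Laplace Estimation

Given a prior $\pi$, the quasi-posterior is proportional to $\pi(\mathbf t)e^{Q(\mathbf t)}$. Let $p_j$ be its $j$th marginal density. For $\nu\ge1$, the GL estimator $\hat\tau_j^{\rm GL}$ minimizes $\int|x-t|^\nu p_j(t)\,dt$ over $x$. Define
$$P_j(u)=\frac{p_j(\tau_j+u/\|\Delta_j\|^2)}{\|\Delta_j\|^{2}},\qquad p^*(u)=\frac{e^{B(u)-|u|/2}}{\int e^{B(v)-|v|/2}\,dv},$$
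where $B$ is a two-sided Brownian motion. Let $\xi_\nu$ minimize $\int|x-u|^\nu p^*(u)\,du$, and put $\mu_\nu=\mathbb E|\xi_\nu|^\nu<\infty$. These are the limits for an isolated break, and $\mu_2=16\zeta(3)$.

### 3.1 An Exact Law

**Theorem 3.1.** *Let the record be unbounded and let Assumption 2.2 hold for the date $j$. Let $\tau_j$ be arbitrary, and let the durations $\tau_{i+1}-\tau_i$, $1\le i<m$, be independent exponentials with any rates $\rho_i>0$. Use the prior $\pi(\mathbf t)=\prod_{i=1}^{m-1}\rho_ie^{-\rho_i(t_{i+1}-t_i)}$. Then $P_j$ has exactly the law of $p^*$. In particular,*
$$\|\Delta_j\|^2(\hat\tau_j^{\rm GL}-\tau_j)\overset{d}{=}\xi_\nu .$$

Neither $m$ nor the rates appear in the conclusion. When the rates are large, many other breaks lie within the margin of error of $\hat\tau_j^{\rm GL}$, yet the $j$th break is dated exactly as well as if it were alone.

### 3.2 The Uniform Prior

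We call the dates *uniform* if they are the order statistics of $m$ independent uniform variables on $[0,T]$.

**Theorem 3.2.** *Let the record be bounded, the dates uniform and the prior constant.*

*(i) Suppose that $\|\sum c_i\delta_i\|^2\ge\frac12d^2\sum c_i^2$ whenever $\sum c_i=0$, as holds under Assumption 2.1. Then, for all $m$, $j$, $T$ and $d$,*
$$\mathbb E|\hat\tau_j^{\rm GL}-\tau_j|^\nu\le c_{m,\nu}\,\mu_\nu\,d^{-2\nu},$$
*where $c_{m,\nu}<\infty$ depends only on $(m,\nu)$ and tends to one as $m\to\infty$.*

*(ii) Let Assumption 2.1 hold and put $N=Td^2$. Let $m\to\infty$ with $j/m$ in a compact subset of $(0,1)$. Then $P_j\Rightarrow p^*$ in $L^1(\mathbb R)$ if and only if $m/N^2\to0$. In that case $d^2(\hat\tau_j^{\rm GL}-\tau_j)\Rightarrow\xi_\nu$.*

A typical regime carries Kullback–Leibler information of order $N/m$. In the range $N\ll m\ll N^2$, the presence of a given regime cannot be detected, but its starting date is still estimated with the accuracy of an isolated break.

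## 4 Least-Squares Estimation

Let $\hat\tau^{\rm LS}$ maximize $Q$ over $0\le t_1\le\dots\le t_m\le T$. Call a configuration of dates *regular* if
$$\Big|\frac{m+1}{T}(\tau_k-\tau_i)-(k-i)\Big|\le(\log m)^2(k-i)^{2/3},\qquad 0\le i<k\le m+1.\tag{4.1}$$
Equally spaced dates are regular. By Bernstein's inequality, uniform dates are regular with probability tending to one.

**Theorem 4.1.** *Let the record be bounded and let Assumption 2.1 hold. Let $N=Td^2\to\infty$ and $m=N^{\gamma+o(1)}$, and fix $\varepsilon>0$. Uniformly over regular configurations, the following hold with probability tending to one.*

*(i) If $0<\gamma<1$, then $\max_j|\hat\tau_j^{\rm LS}-\tau_j|\le TN^{-1+\varepsilon}$.*

*(ii) If $\gamma>1$, then*
$$T\,m^{-1/3-\varepsilon}\le|\hat\tau_j^{\rm LS}-\tau_j|\le T\,m^{-1/3+\varepsilon}.$$
*The upper bound holds for all $j$. The lower bound holds for all but $o(m)$ indices, and for any given $j$ with $j/m$ in a compact subset of $(0,1)$.*

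For uniform dates, the guess $jT/(m+1)$ ignores the data and has error of order $Tm^{-1/2}$. For every $\gamma>1$, least squares is worse than this guess.

## 5 Confidence Sets

Let $C_j$ be the equal-tailed interval or the highest density region of $p_j$. Any ties are broken so that $C_j$ has quasi-posterior probability exactly $1-\alpha$.

**Corollary 5.1.** *(i) In the setting of Theorem 3.1, $C_j$ has coverage exactly $1-\alpha$, and its length has the same law as for an isolated break of size $\|\Delta_j\|$.*

*(ii) In the setting of Theorem 3.2(ii), with $m=o(N^2)$, $C_j$ has coverage $1-\alpha$, and $d^2|C_j|$ converges in law to the length of the corresponding set for $p^*$. The fraction of the $m$ dates covered by their equal-tailed intervals tends to $1-\alpha$ in probability.*

*(iii) In the setting of Theorem 4.1, with $1<\gamma<3$, the fraction of dates covered by the intervals $\hat\tau_j^{\rm LS}\pm K/d^2$ tends to zero in probability, for every fixed $K$.*

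The intervals in (iii) include those of Bai and Perron (1998). The probabilities in (i) and (ii) average over the durations. By Markov's inequality, the last claim of (ii) also holds at fixed dates, outside a set of configurations of vanishing relative volume.

## 6 Conclusions

The two limit laws of Casini and Perron (2022) differ in how they depend on separation. In our model the Bayes-type law survives up to $m=o(N^2)$, whereas the rate of least squares breaks down just beyond $m=N$.

The results have three restrictions. The coefficients are known. The exact law and the least-squares exponent use equidistance. The GL guarantees are averages over the dates, not bounds at every configuration. We have also not proved a limit theorem for the discrete regression in which $m$ and the sample size grow together.

## A Mathematical Appendix

### A.1 Additional Notation

The letter $C$ denotes constants that may change from line to line. For measures, $\|\cdot\|$ is the total variation distance.

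The joint law of the dates and the quasi-posterior depends on the coefficients only through their mutual distances. Under Assumption 2.1 we may therefore use the *canonical record*
$$dY_i=\beta\,\mathbf 1_{I_i}\,dt+dB_i,\qquad I_i=(\tau_i,\tau_{i+1}),\qquad\beta=d/\sqrt2,$$
with independent Brownian motions $B_i$. A bounded record is extended to $\mathbb R$ by independent noise. Brownian scaling preserves $N$, so when convenient we take $T=m+1$.

### A.2 Preliminary Lemmas

**Lemma A.1.** *Let $a,\rho>0$ and let $G$ be exponential with rate $\rho$. Given $G$, let $X$ be a two-sided Brownian motion with $X(0)=0$ and drift $-a$ on $(-\infty,-G)$, $a$ on $(-G,0)$ and $0$ on $(0,\infty)$. Put*
$$S(t)=\log\int_{-\infty}^t\rho\,e^{-\rho(t-v)+2a(X(t)-X(v))}\,dv,\qquad \tilde X(t)=-X(t)+\frac{S(t)-S(0)}a .$$
*Then $\tilde X$ is a Brownian motion with drift $a$ on $(-\infty,0)$ and drift $0$ on $(0,\infty)$.*

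*Proof.* Differentiation gives $dS=\rho(e^{-S}-1)\,dt+2a\,dX$. Hence
$$2aX(t)=S(t)-S(0)-\rho\!\int_0^t\!(e^{-S}-1)\,dv,\qquad 2a\tilde X(t)=S(t)-S(0)+\rho\!\int_0^t\!(e^{-S}-1)\,dv.\tag{A.1}$$
For $c\in\{-a,0\}$, let $\mathbb P_c$ be the law under which $X$ has constant drift $c$. Then $S$ is a stationary one-dimensional diffusion, hence reversible, with invariant density
$$f_c(x)\propto\exp\{-[\rho e^{-x}+(\rho-2ac)x]/(2a^2)\}.$$
By (A.1), replacing $S(t)$ by $S(-t)$ turns $X(t)$ into $\tilde X(-t)$. So $\tilde X$ is a Brownian motion with drift $-c$ under $\mathbb P_c$. Moreover, $(\tilde X(t))_{t\le0}$ is independent of $S(0)$, because $(X(t))_{t\ge0}$ is.

Under the law in the lemma, Girsanov's formula shows that $(X(t))_{t\le0}$ has density
$$\int_0^\infty\rho e^{-\rho g}\,e^{2a(X(0)-X(-g))}\,dg=e^{S(0)}$$
with respect to $\mathbb P_{-a}$. Thus $(\tilde X(t))_{t\le0}$ still has drift $a$ and is still independent of $S(0)$. The density of $S(0)$ becomes $e^xf_{-a}(x)=f_0(x)$.

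After time $0$, $X$ is driftless and independent of the past. So $(S(t))_{t\ge0}$ has its $\mathbb P_0$-law and is independent of $(\tilde X(t))_{t\le0}$. By (A.1), $(\tilde X(t))_{t\ge0}$ is an independent driftless Brownian motion. ∎

For random elements $\theta,A$ and a $\sigma$-field $\mathcal F$, let
$$b(\theta,A\mid\mathcal F)=\mathbb E\|\mathcal L(\theta\mid\mathcal F,A)-\mathcal L(\theta\mid\mathcal F)\|.$$
This is the expected distance between the conditional joint law and the product of its marginals. It is therefore symmetric in $\theta$ and $A$.

**Lemma A.2.** *(i) If $\mathcal F\subset\mathcal G$ and $\tilde p$ is an $\mathcal F$-measurable random probability, then*
$$\mathbb E\|\mathcal L(\theta\mid\mathcal G)-\mathcal L(\theta\mid\mathcal F)\|\le2\,\mathbb E\|\mathcal L(\theta\mid\mathcal G)-\tilde p\|.$$
*(ii) If $A$ and $D$ are independent given $(\mathcal F,\theta)$, then $b(\theta,A\mid\mathcal F,D)\le2\,b(\theta,A\mid\mathcal F)$.*

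*Proof.* Part (i) follows from Jensen's inequality and the triangle inequality. For (ii), apply (i) to the law of $A$, with the $\sigma$-fields generated by $(\mathcal F,D)$ and $(\mathcal F,D,\theta)$, and with $\tilde p=\mathcal L(A\mid\mathcal F)$. ∎

**Lemma A.3.** *Let $\tau_0$ have density $\pi_0$, and let it be followed by $n$ independent standard exponential durations. Let $\mathcal Y$ be generated by the canonical coordinates $Y_0,\dots,Y_{n-1}$. Then*
$$b(\tau_0,\tau_n\mid\mathcal Y)\le Cn^{-1/4}\Big(1+\iint|x-x'|\,\pi_0(x)\pi_0(x')\,dx\,dx'\Big)^{1/2}.$$

*Proof.* Let $\tau'$ be an independent draw from the posterior, with regimes $I_i'$. Let $E$ be the event that $I_i\cap I_i'=\emptyset$ for all $i<n$. Off $E$, take the first $i$ with an intersection and exchange the dates of index greater than $i$ between $\tau$ and $\tau'$. This involution preserves the ordering constraints and the product posterior density. Therefore
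$$b(\tau_0,\tau_n\mid\mathcal Y)=\mathbb E\|\mathcal L(\tau_0,\tau_n\mid\mathcal Y)-\mathcal L(\tau_0,\tau_n'\mid\mathcal Y)\|\le\mathbb P(E).$$

Let $\Pi$ be the prior, and let $Z_{\mathbf t}$ be the likelihood ratio against pure noise, whose expectation we write $\mathbb E_0$. Put $Z=\int Z_{\mathbf t}\,d\Pi$ and $Z_E=\iint_EZ_{\mathbf t}Z_{\mathbf t'}\,d\Pi^2\le Z^2$. On $E$ the two signals are orthogonal, so $\mathbb E_0Z_{\mathbf t}Z_{\mathbf t'}=1$. Hence
$$\mathbb P(E)=\mathbb E_0[Z_E/Z]\le\mathbb E_0Z_E^{1/2}\le\Pi^2(E)^{1/2}.$$
Under $\Pi^2$, the difference $t_i'-t_i$ is a centered random walk with finite variance, and on $E$ it keeps its sign for $n$ steps. From the starting point $x$, this has probability at most $C(1+|x|)n^{-1/2}$ (Kozlov, 1976). ∎

### A.3 Proofs of Results in Section 3

**Proof of Theorem 3.1.** We use induction on $m$. For $m=1$, $V_1(\tau_1+u/\|\Delta_1\|^2)-V_1(\tau_1)$ has the law of $B(u)-|u|/2$.

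Let $m\ge2$. Reversing time if necessary, assume $j\ge2$. Condition on $\tau_2,\dots,\tau_m$ and put the time origin at $\tau_2$. Subtracting $t\bar\delta_1$ from $Y$, we may assume $\delta_0=-a\mathbf e$ and $\delta_1=a\mathbf e$ for a unit vector $\mathbf e$. Assumption 2.2 gives $\mathbf e'\delta_k=0$ for $k\ge2$.

Thus $X=\mathbf e'Y$ is the process of Lemma A.1 with $\rho=\rho_1$. The component of $Y$ orthogonal to $\mathbf e$ does not involve $\tau_1$ and is independent of $X$. In (2.2), $X$ enters only through $-2aX(t_1)+aX(t_2)$, and
$$e^{aX(t_2)}\int_{-\infty}^{t_2}\rho_1e^{-\rho_1(t_2-t_1)}e^{-2aX(t_1)}\,dt_1=e^{S(0)}e^{a\tilde X(t_2)}.$$
Integrating out $t_1$ therefore gives the quasi-posterior for the regimes $\delta_1,\dots,\delta_m$, computed from the record in which $\tilde X$ replaces $X$. By Lemma A.1, this record follows exactly the model with those regimes. Assumption 2.2 is inherited, which completes the induction. ∎

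By translation equivariance, the theorem also holds if the position of the dates is random and independent of $W$.

**Proof of Theorem 3.2(i).** The hypothesis gives a linear contraction $A$ with $A(\delta_i-\delta_0)=\beta(\mathbf e_i-\mathbf e_0)$. For an independent Brownian motion $W'$, the process
$$A(Y(t)-t\delta_0)+t\beta\mathbf e_0+(I-AA')^{1/2}W'(t)$$
is a canonical record. Since the GL estimator is the Bayes rule, it suffices to bound the canonical Bayes risk $\mathcal R(T)$.

Apply Theorem 3.1 to an unbounded canonical record with $m+2$ finite dates $\tau_0,\dots,\tau_{m+1}$ and common rate $\rho$. Given the first and last dates, the others are uniform on an interval of length $T'\sim\Gamma(m+1,\rho)$. Revealing those two dates cannot raise the risk, so $\mathbb E\mathcal R(T')\le\mu_\nu d^{-2\nu}$.

After rescaling time to $[0,1]$, the signal is proportional to $\sqrt T$. Noise can always be added, so $T^{-\nu}\mathcal R(T)$ is nonincreasing. This proves the bound with
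$$c_{m,\nu}^{-1}=\sup_\rho\ \mathbb E\big[(T'/T)^\nu\,\mathbf 1\{T'\le T\}\big].$$
This quantity is positive, does not depend on $T$, and tends to one by the law of large numbers. ∎

**Proof of Theorem 3.2(ii).** Take $T=m+1$, and first suppose $m/N^2\to0$. Then $1+d^{-2}=o(\sqrt m)$. Choose $h$ and an integer $n$ with
$$1+d^{-2}\ll h\ll\sqrt n\ll\sqrt m.$$

*Step 1: a window forgets its endpoints.* Consider a model with $\tau_0$ uniform on $[0,h]$, followed by $2n$ independent standard exponential durations. Let $p^-$ be the law of $\tau_n$ given $Y_0,\dots,Y_{2n-1}$. Let $p^+$ be its law given also $\tau_0$ and $\tau_{2n}$. We claim that
$$\mathbb E\|p^+-p^-\|\le Ch^{1/2}n^{-1/4}.\tag{A.2}$$

The effect of revealing $\tau_0$ obeys this bound by Lemma A.2(ii), with $D=(Y_n,\dots,Y_{2n-1})$, and Lemma A.3.

To reveal $\tau_{2n}$ next, condition on $\mathcal F=\sigma(\tau_0,Y_0,\dots,Y_{n-1})$. Apply Lemma A.3 to the second half of the window, with $\pi_0=\mathcal L(\tau_n\mid\mathcal F)$. By Jensen's inequality, it suffices that $\tau_n$ can be estimated from $\mathcal F$ with mean error $C/d^2$. Theorem 3.1 provides such an estimator when applied to the last break in the sequence $\beta\mathbf e_{-1},\beta\mathbf e_0,\dots,\beta\mathbf e_{n-1},0$. The extra coordinate $Y_{-1}$ can be simulated from $\tau_0$. This proves (A.2).

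*Step 2: comparison of two models.* Model I is that of the theorem. Model II is the unbounded canonical record with $2n+1$ dates, labelled $j-n,\dots,j+n$, with unit rates and with the first date uniform on $[0,M]$.

In both models, the law of $\tau_j$ given $Y$ and $\tau_{j\pm n}$ is the function $p^+$ of the window. In both, some estimator $\tilde\tau$ of $\tau_{j-n}$ has mean error at most $C/d^2$, by part (i) or Theorem 3.1. In Model I, the law of any $k\le m/2$ durations is within $Ck/m$ in total variation of that of independent standard exponentials (Diaconis and Freedman, 1987).

Take an independent, uniformly shifted grid of mesh $h$. Let $U$ and $\tilde U$ be the grid points just below $\tau_{j-n}$ and $\tilde\tau$. Then $\mathbb P(U\ne\tilde U)\le C/(d^2h)$. Seen from $U$, the window is within $Cn/m$ in law of the model of Step 1.

Let $\tilde p$ be $p^-$ computed with origin $\tilde U$. It depends only on the data and the grid. Lemma A.2(i) gives, in both models,
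$$\mathbb E\|\mathcal L(\tau_j\mid Y)-p^+\|\le C\big[(d^2h)^{-1}+n/m+h^{1/2}n^{-1/4}\big]\to0.\tag{A.3}$$

The laws of $p^+(\tau_j+\cdot)$ in the two models differ by at most $Cn/m$. In Model II, the posterior is that of Theorem 3.1 conditioned on $t_{j-n}\in[0,M]$. For fixed $n$ and $d$, the effect of this conditioning vanishes as $M\to\infty$. Theorem 3.1 now gives $P_j\Rightarrow p^*$.

Let $\tau_j'$ be a posterior draw. By part (i), $\mathbb E\int|u|^kP_j\,du=d^{2k}\,\mathbb E|\tau_j'-\tau_j|^k$ is bounded for each $k$. So the convergence also holds in $L^1((1+|u|^\nu)\,du)$. In that space the minimizer of the expected loss is continuous at $p^*$, which gives the limit of the estimator.

*Step 3: necessity.* Suppose $m/N^2$ stays bounded away from zero along a subsequence. Both $\tau_j$ and $\tau_j'$ are distributed as a uniform order statistic, which is sub-Gaussian on the scale $\sqrt m$. Hence
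$$\mathbb E\int|u|^kP_j\,du\le(Cd^2\sqrt{mk})^k\le(C\sqrt k)^k.$$
By Fatou's lemma, any limit inherits this bound.

On the other hand, Jensen's inequality gives $\mathbb Ep^*(u)\ge C^{-1}e^{-|u|/2}$. Here the normalizing integral has a finite logarithmic moment, because each of its halves is twice the reciprocal of a standard exponential (Dufresne, 1990). Thus $\mathbb E\int|u|^kp^*\,du\ge C^{-1}k!$, and $p^*$ cannot be the limit. ∎

### A.4 Proofs of Results in Section 4

Take $T=m+1$, fix a regular configuration, and write $\Lambda=(\log m)^2$. An event is *overwhelming* if its complement has probability $O(m^{-D})$ for every $D$. Fix $\theta>0$ and let $m$ be large.

A *path* from $(a,x)$ to $(b,y)$ is a sequence $x=t_a\le\dots\le t_{b+1}=y$. Its *points* on level $i$ are the pairs $(i,t)$ with $t\in[t_i,t_{i+1}]$. Its *weight* and *overlap* are
$$\sum_{i=a}^b[B_i(t_{i+1})-B_i(t_i)]\qquad\text{and}\qquad\sum_{i=a}^b\big|[t_i,t_{i+1}]\cap I_i\big|.$$
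Let $H(a,x;b,y)$ be the maximal weight. The *deficit* of a path is $H$ minus its weight. Passing to a subpath cannot increase the deficit.

The least-squares path runs from $(0,0)$ to $(m,T)$ and maximizes weight plus $\beta$ times overlap. So each of its subpaths satisfies
$$\text{deficit}\le\beta\times\text{overlap}.\tag{A.4}$$

We use two published results.

* **Tail bound** (Ledoux and Rider, 2010; Theorem 2.5 in the arXiv version of Dauvergne, Ortmann and Virág, 2022). Over $n$ levels and duration $\ell$,
$$\mathbb P\big(|H-2\sqrt{n\ell}|\ge u\sqrt\ell\,n^{-1/6}\big)\le Ce^{-u^{3/2}/C}.$$
* **Burke's theorem** (O'Connell and Yor, 2001). Write $(X*B)(t)=\sup_{x\le t}[X(x)+B(t)-B(x)]$. Let $X$ and $B$ be independent two-sided Brownian motions, with $X$ having the larger drift. Put $\tilde X=X*B$ and $\tilde B=X+B-\tilde X$. Then the increments of $(\tilde X,\tilde B)$ have the same joint law as those of $(X,B)$.

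For any fixed $D$, it is overwhelming that each of polynomially many Brownian motions, with its drift removed, satisfies
$$|B(t)-B(t')|\le\Lambda(|t-t'|+m^{-D})^{1/2}\quad(|t|,|t'|\le m^4),\qquad |B(t)-B(0)|\le|t|^{2/3}\quad(|t|\ge m^4).\tag{A.5}$$
Apply the tail bound on a grid of mesh $m^{-10}$ and interpolate by (A.5). It follows that, overwhelmingly, for all $n=b-a\ge1$ and $-m^4\le x\le y\le m^4$,
$$\big|H(a,x;b,y)-2\sqrt{n(y-x)}\big|\le\Lambda\big(\sqrt{y-x}\;n^{-1/6}+1\big).\tag{A.6}$$
Let $\Omega$ be the event that (A.5) and (A.6) hold, where (A.5) also covers the auxiliary processes introduced below.

A point $(i,t)$ of a path is an *$r$-visit* if $|t-\tau_i|\le r^{2/3}$. We show that paths of small deficit make few visits, and then use (A.4) scale by scale.

**Lemma A.4.** *Let $r\ge m^\theta$. On $\Omega$, suppose a path of deficit at most $r^{1/3}$ joins $r$-visits on levels $a<c$. Then each of its points $(b,z)$ with $a+r\le b<c$ satisfies $|z-\tau_b|\le C\Lambda(b-a)^{2/3}$. The symmetric bound holds from the other end.*

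*Proof.* Take three points of the path, with level differences $n_1,n_2\ge1$ and time differences $\ell_1,\ell_2$. Suppose $n=n_1+n_2\ge r$ and $\ell=\ell_1+\ell_2\le2n$. Put $w=\ell_1-\ell n_1/n$.

We use the inequality $1-\sqrt{uv}-\sqrt{(1-u)(1-v)}\ge(u-v)^2/2$, the deficit bound, and (A.6) with $\ell_i\le2n_i+|w|$. They give
$$\frac{w^2}{3n}\le2\sqrt{n\ell}-2\sqrt{n_1\ell_1}-2\sqrt{n_2\ell_2}\le C\Lambda\big(n^{1/3}+|w|^{1/2}\big).$$
So $|w|\le C\Lambda n^{2/3}$. Let $e_1,e_2,e_3$ be the values of $t-\tau_i$ at the three points. By (4.1),
$$\big|e_2-(n_2e_1+n_1e_3)/n\big|\le C_0\Lambda n^{2/3}.\tag{A.7}$$

We prove $|z-\tau_b|\le K\Lambda k^{2/3}$ by downward induction on $k=b-a$. If $2k\ge c-a$, apply (A.7) with the two visits as outer points. Otherwise use the first visit and a point on level $a+2k$. The induction hypothesis and (4.1) ensure $\ell\le2n$, and we obtain
$$|z-\tau_b|\le r^{2/3}+(K/2+C_0)\Lambda(2k)^{2/3}.$$
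Since $2^{-1/3}<1$, this is at most $K\Lambda k^{2/3}$ for a large constant $K$. ∎

The next lemma is a Brownian form of the independence property used by Balázs, Busani and Seppäläinen (2020); see also Seppäläinen and Sorensen (2023).

**Lemma A.5.** *Let $X^\pm$ be independent Brownian motions with drifts $v_+>v_->0$. Put $f^-=X^-$ and $f^+=X^+*X^-$. Obtain $F^\pm$ from $f^\pm$ by applying $*B$ successively, with the same finitely many independent driftless Brownian motions $B$. Then $F^\pm$ is a Brownian motion with drift $v_\pm$. For each $t$, the increments of $F^+$ before $t$ are independent of the increments of $F^-$ after $t$.*

*Proof.* Both claims hold for $f^\pm$, by Burke's theorem and the definition of $*$. It therefore suffices to show that one step preserves the joint law of the increments.

Let $g=X^--B$ and $M(t)=\sup_{x\le t}g(x)$. Then $\tilde X=X^-*B=B+M$ and $\tilde B=X^--M$. For $x\le t$,
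$$\max_{[x,t]}(g-2M)=\max_{[x,t]}g-M(x)-M(t).$$
This is clear if $M(t)=M(x)$. Otherwise both sides equal $-M(x)$, and the left side attains this value when $g$ first reaches $M(x)$.

The identity says that maximal weights across the two levels $(X^-,B)$ equal those across $(\tilde B,\tilde X)$. Hence
$$(X^+*X^-)*B=(X^+*\tilde B)*\tilde X.$$
By Burke's theorem, $X^+*\tilde B$ and $\tilde X$ are independent Brownian motions with drifts $v_+$ and $v_-$. ∎

**Lemma A.6.** *Let $c,r,R$ be integers with $m^\theta\le r\le R/2$ and $R\le c\le m-R$. There is an event $A(c,r,R)$ with the following properties.*

*(i) It is determined by the $B_i$ with $r<|i-c|\le R$ and by auxiliary randomness that is independent across triples.*

*(ii) Its probability is at most $\Lambda^{13}(r/R)^{2/3}$.*

*(iii) On $\Omega$, it occurs whenever some path from level $c-R$ to level $c+R$ has deficit at most $r^{1/3}$ and satisfies*
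$$|z-\tau_c-(b-c)|\le\Lambda^2|b-c|^{2/3}$$
*at all its points $(b,z)$ with $|b-c|\in\{r,R\}$.*

*Proof.* Shift so that $c=0$ and $\tau_c=0$. Let such a path run from $(-R,x_0)$ to $(R,y_0)$. Let it enter level $-r$ at time $x$ and leave level $r$ at time $-y$. Define
$$F(t)=H(-R,x_0;-r-1,t),\qquad G(t)=H(r+1,-t;R,y_0).$$
By (A.6), translating both ends of the middle section by $u$ changes its maximal weight by at most $C\Lambda r^{1/3}$. Since the path has deficit at most $r^{1/3}$,
$$F(x+u)-F(x)+G(y-u)-G(y)\le C\Lambda r^{1/3},\qquad|u|\le R^{2/3}.\tag{A.8}$$

Let $\lambda=\Lambda^3R^{-1/3}$. Apply Lemma A.5 with $v_\pm=1\pm\lambda$, fresh processes $X^\pm$, and the levels $-R,\dots,-r-1$. Then
$$F^\pm(t)=\sup_{z\ge0}\big[f^\pm(t-z)+H(-R,t-z;-r-1,t)\big].$$

We locate the maximizers for $|t+r|\le2\Lambda^2R^{2/3}$. Starting times of absolute value beyond $m^4$ are excluded by (A.5). Put $n=R-r-1$ and $z_\pm=n/v_\pm^2$, so that
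$$2\sqrt{nz}-v_\pm z=n/v_\pm-v_\pm\omega^2,\qquad\omega=|\sqrt z-\sqrt{z_\pm}|.$$
Comparing a maximizer with $z_\pm$ by (A.5) and (A.6) gives
$$\omega^2\le C\Lambda(R^{1/3}+\omega+\omega^{1/2}R^{1/4}).$$
Hence $\omega\le C\Lambda R^{1/6}$ and $|z-z_\pm|\le C\Lambda R^{2/3}$.

Now $|z_\pm-n|\ge\Lambda^3R^{2/3}/3$, while $t-x_0=n+O(\Lambda^2R^{2/3})$. So the maximizing paths for $F^+$ start after $x_0$, and those for $F^-$ start before $x_0$.

Exchanging paths where they cross shows that the increments of $t\mapsto H(-R,x';-r-1,t)$ are nondecreasing in $x'$. For $t<t'$ in our range, it follows that
$$F^-(t')-F^-(t)\le F(t')-F(t)\le F^+(t')-F^+(t).$$
Reversing time and levels gives processes $G^\pm$ that bound $G$ in the same way and are independent of $F^\pm$. None of these four processes depends on the path.

Let $A(c,r,R)$ be the event that both
$$F^-(-r+u)-F^-(-r)+G^+(-r-u)-G^+(-r)$$
and
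$$F^+(-r-u)-F^+(-r)+G^-(-r+u)-G^-(-r)$$
stay below $\Lambda^3r^{1/3}$ for $0\le u\le R^{2/3}$. Property (i) is clear. Property (iii) follows from (A.8), because by (A.5) moving the base points $x$ and $y$ to $-r$ costs at most $C\Lambda^2r^{1/3}$.

By Lemma A.5, the two displayed processes are independent Brownian motions with variance $2$ and drift $-2\lambda$. By the reflection formula, each stays below the barrier with probability at most $C\Lambda^3r^{1/3}(\lambda+R^{-1/3})$. Squaring gives (ii). ∎

The *$r$-block* $k$ is the set of levels in $[kr,(k+1)r)$. A path *visits* the block if it has an $r$-visit there.

**Lemma A.7.** *Fix $\eta>0$. The following is overwhelming. For all integers $r\ge m^\theta$ and $L\ge1$, every path of deficit at most $r^{1/3}$ visits at most $m^\eta L^{1/3}$ of any $L$ consecutive $r$-blocks.*

*Proof.* Fix $J\ge1$ and blocks $k_0<\dots<k_{J+1}$. Let $g_1\le\dots\le g_{J+1}$ be the gaps $k_{l+1}-k_l$ in increasing order, and put $g_0=1$. We construct an event $A_{\mathbf k}$ that occurs on $\Omega$ whenever one path of deficit at most $r^{1/3}$ visits all these blocks, and that satisfies
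$$\mathbb P(A_{\mathbf k})\le\Lambda^{C_J}\prod_{i=1}^Jg_i^{-2/3}.\tag{A.9}$$

Consider each $0\le i<J$ with $g_{i+1}\ge8(J+2)g_i$. Cut the list of blocks at all gaps of size at least $g_{i+1}$. Exactly $J-i$ of the resulting groups contain neither $k_0$ nor $k_{J+1}$. For each such group, with first block $k$, take the event $A(kr,r_i,R_i)$, where
$$r_i=(J+2)g_ir,\qquad R_i=\lfloor g_{i+1}r/4\rfloor.$$
Let $A_{\mathbf k}$ be the intersection of all these events.

Apply Lemma A.4 from the visit in block $k$ toward the first and the last visit. Together with (4.1), it verifies the hypothesis of Lemma A.6(iii). So the path forces $A_{\mathbf k}$.

The events use disjoint sets of levels. For the same $i$, their centers are at least $4R_i$ apart. For $i<i'$, the levels used at stage $i$ lie within $g_{i'}r/4$ of their center. If that center belongs to a given group of stage $i'$, these levels lie within $r_{i'}$ of the group's center. Otherwise they lie farther than $R_{i'}$ from it.

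The events are therefore independent. The skipped indices $i$ have bounded ratios $g_{i+1}/g_i$, so
$$\mathbb P(A_{\mathbf k})\le\Lambda^{C_J}\prod_{i=0}^{J-1}(g_i/g_{i+1})^{2(J-i)/3},$$
which is (A.9).

Within $L$ consecutive blocks, the expected number of tuples for which $A_{\mathbf k}$ occurs is thus at most $\Lambda^{C_J}(J+1)L^2(3L^{1/3})^J$. A path that visits $K$ blocks produces $\binom K{J+2}$ such tuples. Apply Markov's inequality and a union bound over the $O(m^3)$ choices of $r$ and of the range of blocks. The claim fails with probability at most $m^{6-\eta J}+\mathbb P(\Omega^c)$, and $J$ is arbitrary. ∎

**Proof of Theorem 4.1(ii).** Here $\beta^2=N/(2(m+1))$, so $\beta\le m^{-\kappa}$ with $\kappa=(1-1/\gamma)/3$. We may assume $\varepsilon<\kappa$. Put
$$\theta=\kappa/4,\qquad L=\lceil m^\theta\rceil,\qquad\eta=\min(\theta^2/4,\ \varepsilon/3),$$
and work on $\Omega$ and the event of Lemma A.7.

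Let $O_k$ be the largest overlap of the least-squares path within an $L^k$-block. Let $k^*$ be the least $k$ with $L^k>m$, so that $k^*-1\le1/\theta$. We claim that, for $k\le k^*$,
$$O_k\le2L^{2/3}m^{(k-1)\eta}L^{k/3}\le L^{1+k/3}.\tag{A.10}$$
The second inequality follows from the choice of $\eta$. The first holds for $k=1$ by (4.1).

Assume (A.10) for $k$. By (A.4), the deficit of the path within an $L^{k+1}$-block is at most
$$\beta LO_k\le\beta L^2L^{k/3}\le L^{k/3}.$$
Positive overlap on a level implies an $L^k$-visit, since $|I_i|\le1+\Lambda$. By Lemma A.7, at most $m^\eta L^{1/3}$ of the $L$ sub-blocks carry any overlap. So $O_{k+1}\le m^\eta L^{1/3}O_k$, which proves (A.10).

The whole path lies in one $L^{k^*}$-block, and $L^{k^*}\le Lm$. Its deficit is therefore at most
$$\beta L^{4/3}m^{1/3}\le m^{(1-\kappa)/3}.$$
Applying (A.7) to the whole path gives $\max_j|\hat\tau_j^{\rm LS}-\tau_j|\le C\Lambda m^{2/3}$. This is the upper bound.

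For the lower bound, take $r=\lceil m^{1-\varepsilon}\rceil$. The deficit is at most $r^{1/3}$, and an index $j$ that violates the lower bound gives an $r$-visit. By Lemma A.7, such indices fall in at most $Cm^{\eta+\varepsilon/3}$ blocks. Their number is thus at most $Cm^{1-\varepsilon/3}=o(m)$.

Finally, for a given interior $j$, apply (A.9) with $J=1$ to the first block, the block containing $j$, and the last block. The lower bound fails with probability at most $\Lambda^Cm^{-2\varepsilon/3}+o(1)$. ∎

**Proof of Theorem 4.1(i).** Now $\beta$ grows as a positive power of $m$. Write $\hat\tau=\hat\tau^{\rm LS}$. Call level $i$ *shared* if $[\hat\tau_i,\hat\tau_{i+1}]$ meets $[\tau_i,\tau_{i+1}]$. Levels $0$ and $m$ are shared.

Let $a-1<b$ be consecutive shared levels, and put $k=b-a+1$. The errors at the dates $a,\dots,b$ have a common sign. By symmetry, suppose they are nonnegative. Then $\ell=\hat\tau_b-\tau_a$ bounds each of these errors, and it also bounds $\tau_b-\tau_a$.

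Replacing $\hat\tau_a,\dots,\hat\tau_b$ by the true dates preserves the ordering and increases the overlap by $\ell$. On $[\tau_a,\hat\tau_b]$, each of the two paths consists of $k$ pieces. Optimality, (A.5) and the Cauchy–Schwarz inequality give
$$\beta\ell\le2\Lambda\sqrt{k(\ell+k\beta^{-2})},\qquad\text{so}\qquad\ell\le C\Lambda^2k/\beta^2.$$
If $k-1\ge8\Lambda^3$, then (4.1) gives $\ell\ge(k-1)/2$, a contradiction. Hence every error is at most $C\Lambda^5/\beta^2\le TN^{-1+\varepsilon}$. ∎

### A.5 Proofs of Results in Section 5

**Proof of Corollary 5.1.** (i) The coverage indicator and the rescaled length are functionals of $P_j$, so Theorem 3.1 reduces the claim to $m=1$. That model is a location family. By Pitman's invariance argument, an equivariant set with flat-prior posterior probability $1-\alpha$ has coverage $1-\alpha$.

(ii) Here $p_j$ is the conditional density of $\tau_j$, so the coverage is $1-\alpha$. Quantiles are $L^1$-continuous at $p^*$, because $p^*>0$. So is the length of the highest density region, because $x\mapsto\sup_{|S|\le x}\int_Sp$ is Lipschitz in $p$ and strictly increasing at $p=p^*$. Theorem 3.2(ii) gives the limit of the lengths.

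Let $U_j=\int_{-\infty}^{\tau_j}p_j$, which is uniform on $(0,1)$. Let $U_j^+$ be the same functional of $p^+$. By (A.3), $U_j-U_j^+\to0$ in probability, uniformly over $j/m$ in compact subsets of $(0,1)$.

If $|j-k|>2n$, then $U_j^+$ and $U_k^+$ depend on disjoint sets of durations and coordinates. Their joint law is within $Cn/m$ of a product law. The coverage indicators $\mathbf 1\{\alpha/2\le U_j\le1-\alpha/2\}$ are therefore asymptotically uncorrelated for all but $o(m^2)$ pairs, and Chebyshev's inequality gives the claim.

(iii) We have $K/d^2=Tm^{-1/\gamma+o(1)}$ with $1/\gamma>1/3$. The claim follows from Theorem 4.1(ii). ∎
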